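\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\osc}{osc}
\title{How far apart can the seasonal memory parameters\\ of a periodic ARFIMA model be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fractional filter whose order varies with period $p$ can be non-invertible although each of its orders, held constant, gives an invertible filter. For every $p$ we find the exact length $\kappa_p$ of the longest interval of orders in which this cannot happen. It is $2$ for $p=2$, about $1.519$ for quarterly data and about $1.110$ for monthly data, and $p(\kappa_p-1)\to1$. Thus Hosking's interval $(-\frac12,\frac12)$ is valid for all periods and no longer interval is, while Odaki's interval $(-1,\frac12)$ is valid exactly when $p\le4$.
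\end{abstract}
\noindent\textbf{MSC 2020:} 62M10, 60G25, 39A30.\\
\textbf{Keywords:} Periodic ARFIMA, Invertibility, Time-varying long memory parameter, Sharp threshold.

\section{Introduction}

Time series models with periodic coefficients are classically studied by stacking one period into a stationary vector (see \cite{G1961}). For periodic moving averages of finite order, invertibility then becomes a condition on the roots of a determinant (see \cite{BH1994}). In the long memory setting, Hosking \cite{H1981} showed that $(1-B)^dX_t=\varepsilon_t$ is stationary and invertible for $-\frac12<d<\frac12$, and Odaki \cite{O1993} enlarged this interval to $(-1,\frac12)$. Write $(1-\zeta)^{-a}=\sum_{j\ge0}\psi_j(a)\zeta^j$. A $p$-periodic order $d_t$ can be introduced in two ways:
\begin{align}
(1-B)^{d_t}X_t=\sum_{j\ge0}\psi_j(-d_t)X_{t-j}&=\varepsilon_t,\label{AR}\\
(1-B)^{-d_t}\varepsilon_t=\sum_{j\ge0}\psi_j(d_t)\varepsilon_{t-j}&=X_t.\label{MA}
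\end{align}
Such models go back to Hui and Li \cite{HL1995} for $p=2$ and to Franses and Ooms \cite{FO1997} for $p=4$. Amimour, Belaide and Hili \cite{ABH2020} use both expansions, with $0<d_t<\frac12$, under the name PtvARFIMA. Their minimum Hellinger distance estimator is computed from residuals, so it presupposes that the noise can be recovered from the observations. Bensalma \cite{B2018} pointed out that (\ref{AR}) and (\ref{MA}) are different models, and that the invertibility conditions of (\ref{MA}) were not known. The closest earlier statement is Theorem 3.1 of Amimour and Belaide \cite{AB2020}. It asserts that both filters have summable inverses whenever all $|d_t|<1$, and it is illustrated numerically for $p=2$. Gade, Bhalekar and Chevala \cite{GBC2025} studied a different equation, with periodic orders in $(0,1]$, and used determinants involving roots of unity for $p=2,3$. Philippe, Surgailis and Viano \cite{PSV2008} avoid the difficulty by constructing other time-varying filters, which have explicit inverses.

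The conditions of \cite{AB2020,ABH2020} are imposed on each season separately. We ask instead \emph{how far apart the seasonal orders may be, and how this depends on the period}. The answer is a constant $\kappa_p$. We have $\kappa_2=2$, and for $p\ge3$ the constant is the unique root in $(1,2)$ of
\begin{equation}\label{kappa}
\begin{aligned}
S_p^-(\kappa)&=\sum_{\zeta^p=-1}(1-\zeta)^{-\kappa}&&\text{if }p=3,4,\\
S_p^+(\kappa)&=-\sum_{\zeta^p=1,\ \zeta\ne1}\zeta^{-1}(1-\zeta)^{1-\kappa}&&\text{if }p\ge5.
\end{aligned}
\end{equation}
Every interval longer than $\kappa_p$ contains orders for which the inverse filter grows exponentially, and no other interval does. In particular, (\ref{MA}) is invertible throughout the range used in \cite{ABH2020}, whereas the statement quoted from \cite{AB2020} fails for every $p\ge3$.

Section \ref{sec2} reduces the question to the zeros of a determinant and excludes zeros on the unit circle. Section \ref{sec3} contains the theorems, and Section \ref{sec4} gives numerical values and examples.

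\section{Notation and basic propositions}\label{sec2}
\subsection{Definition and notation}

The noise $(\varepsilon_t)$ is centred and uncorrelated, with positive $p$-periodic variances. When $\max d_t<\frac12$, the series in (\ref{MA}) converges in quadratic mean. We call this model \emph{invertible} if each $\varepsilon_t$ lies in the closed linear span of $\{X_s:s\le t\}$.

Seasons are numbered modulo $p$, and $\omega=e^{2\pi i/p}$. For $b=(b_0,\dots,b_{p-1})\in\mathbb R^p$, put $\osc b=\max b_t-\min b_t$. The filter $y_t=\sum_j\psi_j(b_t)x_{t-j}$ has a unique formal inverse $x_t=\sum_{j\ge0}\Pi_j(t)y_{t-j}$. The $\Pi_j(t)$ are the autoregressive weights of (\ref{MA}) when $b=d$, and the moving average weights of (\ref{AR}) when $b=-d$. We say that they \emph{explode} if $\limsup_j\max_t|\Pi_j(t)|^{1/j}>1$.

With $\psi_j=0$ for $j<0$, the related $p$-variate filter and its determinant are
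\[
\mathbf T_b(z)=\Big[\sum_{m\ge0}\psi_{t-s+pm}(b_t)z^m\Big]_{0\le t,s<p},\qquad D_b(z)=\det\mathbf T_b(z),\qquad D_b(0)=1.
\]
If $\zeta^p=z$, this matrix maps $(\zeta^{-s})_s$ to $(\zeta^{-t}(1-\zeta)^{-b_t})_t$. Hence
\begin{equation}\label{D}
D_b(\zeta^p)=\frac{\det[\omega^{-kt}(1-\zeta\omega^k)^{-b_t}]_{0\le t,k<p}}{\det[\omega^{-kt}]_{0\le t,k<p}}
=\frac1p\sum_{t=0}^{p-1}\mu_t(\zeta)(1-\zeta)^{-b_t},
\end{equation}
where $\mu_t$ is the quotient of the two minors obtained by deleting row $t$ and column $0$. Each $\mu_t$ is real on $(0,\infty)$ and analytic near that half-line. The function $D_b$ extends analytically to $\mathbb C\setminus[1,\infty)$, and $D_b(\bar z)=\overline{D_b(z)}$. Rotating the seasons rotates the $\mu_t$. Adding a constant $a$ to all the $b_t$ multiplies $D_b$ by $(1-z)^{-a}$ and $\mu_t(1)$ by $p^{-a}$, so we may shift $b$ freely.

For $f\in\mathbb C^p$, put $\check f_j=p^{-1}\sum_k\omega^{-jk}f_k$ and $\|f\|=\sum_{j\bmod p}|\check f_j|$. The Cauchy--Schwarz inequality and Parseval's identity give $\|f\|^2\le\sum_k|f_k|^2$. For any vectors $f^{(0)},\dots,f^{(p-1)}$,
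\begin{equation}\label{Fourier}
\det[\check f^{(t)}_{t-s}]_{t,s}=\det[\omega^{-kt}f^{(t)}_k]_{t,k}\big/\det[\omega^{-kt}]_{t,k}.
\end{equation}
Call $f$ \emph{dominant} if $|\check f_0|>\sum_{j\ne0}|\check f_j|$. This property is preserved by nonzero scalar factors, and it holds if $\|f-\mathbf 1\|<1$. A strictly diagonally dominant matrix is nonsingular, which gives the following test.

\medskip\noindent
\textbf{(D)} If, for one $\gamma\in\mathbb C$, all $p$ vectors $\big((1-\gamma\zeta\omega^k)(1-\zeta\omega^k)^{-b_t}\big)_k$ are dominant, then $D_b(\zeta^p)\neq0$.
\medskip

Finally, for $0<a<1$,
\begin{equation}\label{beta}
(1-\zeta)^{-a}=\int_0^1\frac{\nu_a(dx)}{1-x\zeta},\qquad \nu_a(dx)=\frac{\sin\pi a}{\pi}x^{a-1}(1-x)^{-a}dx.
\end{equation}
The probability $\nu_a$ tends to $\nu_0:=\delta_0$ as $a\to0$ and to $\delta_1$ as $a\to1$, and $d\nu_{a'}/d\nu_a$ is strictly increasing for $a'>a$. We use a standard consequence (see \cite{K1968}). If $h$ is continuous on $[0,1]$, changes sign once, and $h(0)>0>h(1)$, then $a\mapsto\int h\,d\nu_a$ has exactly one zero in $(0,1)$, where it passes from positive to negative.

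\subsection{Main propositions}

The first proposition adapts the classical determinant criterion.

\begin{proposition}\label{P1}
The weights $\Pi_j(t)$ explode if and only if $D_b$ has a zero in $|z|<1$. If $\max d_t<\frac12$, the model (\ref{MA}) is invertible if and only if $D_d$ has no such zero.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P1}]
The weights are the entries of the Taylor coefficients of $\mathbf T_b^{-1}$, which proves the first assertion.

Expanding the $\mu_t$ at $1$ in (\ref{D}) shows that $D_d(z)\sim C(1-z)^a$ as $z\to1$ in the closed disc, for some $C\ne0$ and real $a$. So $D_d$ has finitely many zeros $z_i$ in the open disc, and Jensen's formula holds on the unit circle. Let $\Omega$ be the covariance of the stacked noise $\boldsymbol\varepsilon_m$, and $V$ the one-step prediction error covariance of the stacked process $\mathbf X_m$. The Wiener--Masani formula \cite{WM1957}, followed by Jensen's formula, gives
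\[
\log\det V=\frac1{2\pi}\int_{-\pi}^{\pi}\log\det(\mathbf T_d\Omega\mathbf T_d^*)(e^{i\theta})\,d\theta=\log\det\Omega-2\sum_i\log|z_i|.
\]
Also $V=\mathbf T_d(0)\Omega\mathbf T_d(0)^*+V_1$, where $V_1$ is the error covariance in projecting $\mathbf X_m-\mathbf T_d(0)\boldsymbol\varepsilon_m$ on $\{\mathbf X_l:l<m\}$. Thus there is no $z_i$ exactly when $V_1=0$, that is, when the pasts of $\mathbf X$ and $\boldsymbol\varepsilon$ coincide. By (\ref{MA}), equality of the pasts of $X$ and $\varepsilon$ at time $t$ implies equality at time $t+1$, so this is invertibility.
\end{proof}

\begin{proposition}\label{P2}
The functions $S_p^-$ $(p\ge3)$ and $S_p^+$ $(p\ge4)$ each have one zero in $[1,2)$, denoted by $\kappa_p^-$ and $\kappa_p^+$, where they pass from positive to negative. The function $S_3^+$ is positive on $[1,2)$, and we put $\kappa_3^+=2$. For $p\ge4$, the sequence $p(\kappa_p^+-1)$ decreases strictly to $1$. Moreover,
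\begin{equation}\label{num}
\tfrac32<\kappa_3^-<\tfrac53,\quad \tfrac32<\kappa_4^-<1.52<\kappa_4^+,\quad \kappa_5^+<1.371,\quad\kappa_6^+<1.28,\quad \kappa_p^+<1+\tfrac{1.575}{p}\ \ (p\ge7).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P2}]
For $0\le\eta<1$, let $f^\circ_0=0$ and $f^\circ_k=(1-\omega^k)^{-\eta}$ for $1\le k<p$. By (\ref{beta}), the coefficient of index $j=1,\dots,p$ of the transform of $f^\circ-\mathbf 1$ is $-q_j$, where
\begin{equation}\label{q}
q_j=\int\Big(\frac1{p(1-x)}-\frac{x^j}{1-x^p}\Big)\nu_\eta(dx),\qquad q_1\le\dots\le q_p,\qquad\sum_{j=1}^pq_j=1.
\end{equation}
Using also $(1-\zeta)^{-1}=\frac12\sum_{j<p}\zeta^j$ when $\zeta^p=-1$, we obtain
\[
S_p^+(1+\eta)=pq_1=\int\frac{1+x+\dots+x^{p-1}-px}{1-x^p}\,d\nu_\eta,\qquad
S_p^-(1+\eta)=\frac p2\int\frac{1-x-\dots-x^{p-1}}{1+x^p}\,d\nu_\eta .
\]
The first numerator is convex and vanishes at $1$, and the first integrand tends to $-(p-3)/2$ there. For $p=3$ that numerator is $(1-x)^2$. The second numerator is decreasing. The assertions on signs now follow from the remark after (\ref{beta}).

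Next, $S_p^+(1+\eta)=1-p\eta\,Eh_p(Y_\eta)$, where $Y_\eta$ has the Beta$(1+\eta,1-\eta)$ law and
\[
h_p(e^{-v})=\chi(pv)-\chi(v)/p,\qquad \chi(v)=(1-e^{-v})^{-1}-1/v.
\]
The function $\chi$ increases from $\frac12$ to $1$, and $v^2\chi'(v)=1-(v/2)^2/\sinh^2(v/2)$ increases. So $h_p(x)$ is positive, decreases in $x$, and increases to $1$ with $p$. Since $Y_\eta$ is stochastically increasing in $\eta$, we get $S_{p+1}^+(1+\eta)<0$ at $\eta=p(\kappa_p^+-1)/(p+1)$. This proves the monotonicity. The limit follows from $1\ge Eh_p(Y_{\kappa_p^+-1})\ge Eh_p(Y_{\kappa_4^+-1})\to1$.

The bounds (\ref{num}) follow from these values of the finite sums (\ref{kappa}):
\begin{gather*}
S_3^-(\tfrac32)\approx0.354,\quad S_3^-(\tfrac53)\approx-0.032,\quad S_4^-(\tfrac32)\approx0.079,\quad S_4^-(1.52)\approx-0.0045,\\
S_4^+(1.52)\approx0.034,\quad S_5^+(1.371)\approx-0.002,\quad S_6^+(1.28)\approx-0.003,\quad S_7^+(1.225)\approx-0.007.\qedhere
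\end{gather*}
\end{proof}

\begin{proposition}\label{P3}
Let $p\ge3$. If $\osc b<\kappa_p^+$, then $\mu_t(1)>0$ for all $t$. If $\osc b<\kappa_p^-$, then $D_b(-1)\ne0$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P3}]
For any $b$, put $f^{(s)}_0=0$, $f^{(s)}_k=(1-\omega^k)^{1-b_s}$ for $k\ge1$, and $L=[\check f^{(s)}_{s-s'}]_{s,s'}$. The rows of $L$ sum to zero. Let $L^{[t]}$ be $L$ without row and column $t$. If we replace row $t$ of $L$ by ones, the determinant is $p\det L^{[t]}$, as is seen by adding the other columns to column $t$. By (\ref{Fourier}) it is also $\mu_t(1)\prod_{k\ge1}(1-\omega^k)=p\mu_t(1)$. Therefore
\begin{equation}\label{minor}
\mu_t(1)=\det L^{[t]}.
\end{equation}
Shift $b$ into $(0,\kappa_p^+)^p$. If $b_s<1$, the off-diagonal entries of row $s$ are sums of the negative numbers $\psi_j(b_s-1)$, $j\ge1$. If $b_s\ge1$, they are at most $-q_1<0$, by (\ref{q}). So $L^{[t]}$ is strictly diagonally dominant with positive diagonal, and its determinant is positive.

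For the second assertion, shift $b$ into $(0,\kappa_p^-)^p$ and apply (D) with $\zeta^p=-1$ and $\gamma=1$. Let $f$ be the vector of season $t$. If $b_t<1$, then $\|f-\mathbf 1\|<\sum_{j\ge1}|\psi_j(b_t-1)|=1$, because signs alternate within each residue class. If $b_t=1+\eta\ge1$, then $|\check f_j|=\int x^j(1+x^p)^{-1}d\nu_\eta$ for $0\le j<p$, and dominance is the inequality $S_p^-(b_t)>0$.
\end{proof}

The rest of the unit circle is harder. For $p\ge5$ we choose $\gamma$ in (D) so as to damp the large factor $(1-\zeta)^{-b_t}$.

\begin{proposition}\label{P4}
If $p\ge5$ and $\osc b<\kappa_p^+$, then $D_b(e^{i\pi u})\neq0$ for $0<u\le1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P4}]
Put
\[
\bar\eta=\kappa_p^+-1<0.371,\qquad \vartheta=\frac{\pi u}{2p},\qquad \rho=1-u^{\bar\eta},\qquad \tau=\rho\vartheta,\qquad \gamma=e^{-2i\tau},\qquad \zeta_k=e^{2i\vartheta}\omega^k.
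\]
By (D), it suffices to prove that $f_k=(1-\gamma\zeta_k)(1-\zeta_k)^{-a}$ defines a dominant vector for every $0<a<1+\bar\eta$.

\medskip\noindent\emph{(i) The case $0<a<1$.}
By (\ref{beta}), $f_k-1=\int(x-\gamma)\zeta_k(1-x\zeta_k)^{-1}d\nu_a$. Hence
\[
\|f-\mathbf 1\|\le\int F\,d\nu_a,\qquad F(x)=\frac{|x-\gamma|\,(1-x^p)}{(1-x)\,|1-x^pe^{i\pi u}|}.
\]
With $x=e^{-2y/p}$ and $\sigma=\sin(\pi u/2)$,
\[
2(1-F)\ge1-F^2=1-\frac{1+\sin^2\tau/\sinh^2(y/p)}{1+\sigma^2/\sinh^2y}\ge H(y):=\frac{\sigma^2-p^2\tau^2y^{-2}\sinh^2y}{\sigma^2+\sinh^2y}.
\]
We have $\frac{\pi u}2(1-0.37u)\le\sigma\le1.26\sqrt u$, the first bound by concavity of $\sin y/y$ on $[0,\pi/2]$. Thus
\[
\frac{\sigma}{\sqrt{1+\sigma}}\ge\frac{\pi u}2(1-0.37u)(1-0.63\sqrt u)\ge\frac{\pi u}2(1-\sqrt u)\ge p\tau .
\]
Furthermore $\int_0^\infty(y^{-2}-\sinh^{-2}y)\,dy=1$, and the substitution $v=\coth y$ gives
\[
\int_0^\infty\frac{dy}{\sigma^2+\sinh^2y}=\int_1^\infty\frac{dv}{1+\sigma^2(v^2-1)}\ge\int_1^\infty\frac{dv}{(1+\sigma(v-1))^2}=\frac1\sigma.
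\]
It follows that $\int_0^\infty H\,dy\ge(\sigma^2-p^2\tau^2)/\sigma-p^2\tau^2\ge0$. The function $H$ is positive near $0$ and changes sign at most once. In the variable $y$, the density of $\nu_a$ is proportional to $(e^{2y/p}-1)^{-a}$, which is strictly decreasing. So $\int H\,d\nu_a>0$, and $\|f-\mathbf 1\|<1$.

\medskip\noindent\emph{(ii) Reduction of the case $a=1+\eta$, $0\le\eta<\bar\eta$.}
After removing a constant factor, $f_k=M_ke^{i\alpha_k}$, where
\[
M_k=\frac{\sin(k\pi/p+\vartheta-\tau)}{2^\eta\sin^{1+\eta}(k\pi/p+\vartheta)},\qquad\alpha_k=\eta\pi\Big(\frac12-\frac kp\Big).
\]
The vector $f^\circ$ has the same phases: $f_k^\circ=N_ke^{i\alpha_k}$, with $N_0=0$ and $N_k=(2\sin\frac{k\pi}p)^{-\eta}$. Since $q_1>0$, (\ref{q}) gives $\|f^\circ-\mathbf 1\|=1$. Put
\[
\lambda=u^{\bar\eta-\eta}\in(0,1],\qquad R_k=N_k+(M_k-N_k)/\lambda .
\]
Then $f=(1-\lambda)f^\circ+\lambda(R_ke^{i\alpha_k})_k$. So $\|f-\mathbf 1\|<1$ will follow from
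\begin{equation}\label{W}
W:=\sum_{k=0}^{p-1}|R_ke^{i\alpha_k}-1|^2=\sum_{k=0}^{p-1}\big[(R_k-1)^2+2R_k(1-\cos\alpha_k)\big]<1.
\end{equation}

\noindent\emph{(iii) Bounds for the $R_k$.} We claim that
\begin{equation}\label{R}
\begin{gathered}
1\le R_0\le1.217,\qquad
1-\frac{\pi\bar\eta}{2p}\cot\frac{k\pi}p\le\frac{R_k}{N_k}\le1\quad(1\le k<p/2),\\
1\le\frac{R_k}{N_k}\le1+\frac{0.89\,\bar\eta}{p-k}\quad(p/2\le k<p).
\end{gathered}
\end{equation}
First,
\[
1\le R_0=\frac{\sin(u^{\bar\eta}\vartheta)}{u^{\bar\eta}\sin\vartheta}\Big(\frac u{2\sin\vartheta}\Big)^{\eta}\le\frac{\pi/(2p)}{\sin(\pi/(2p))}\Big(2\sin\frac\pi{2p}\Big)^{-\bar\eta}.
\]
By (\ref{num}), this is below $1.217$ for $p=5,6$. For $p\ge7$ it is at most $1.009\,(p/3.1)^{1.575/p}\le1.009\,e^{1.575/(3.1e)}<1.217$.

Next, for $A\ge0.6C>0$,
\begin{equation}\label{AC}
u(A\eta+C\rho)\le Ce^{A/C-1}\,\bar\eta\lambda .
\end{equation}
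Indeed, write $u=e^{-y}$, $\eta=v\bar\eta$ and $\ell=1-\bar\eta(1-v)$. Since $\rho\le\bar\eta y$, the left side divided by $\bar\eta\lambda$ is at most $(Av+Cy)e^{-\ell y}\le C\ell^{-1}e^{Av/C-1}$. Finally $\ell^{-1}\le e^{(1-\ell)/\ell}\le e^{0.6(1-v)}$.

For $k\ge1$,
\[
\log\frac{M_k}{N_k}=-\Big(\eta\int_0^\vartheta+\int_{\vartheta-\tau}^\vartheta\Big)\cot\Big(\frac{k\pi}p+y\Big)dy.
\]
If $k<p/2$, the cotangent lies between $0$ and $\cot(k\pi/p)$. As $\eta\vartheta+\tau=\frac\pi{2p}u(\eta+\rho)$, the claim follows from (\ref{AC}) with $A=C=1$. If $k\ge p/2$, minus the cotangent lies between $0$ and $[(p-k)(\pi/p-y)]^{-1}$. Therefore
\[
1\le\Big(\frac{M_k}{N_k}\Big)^{p-k}\le\Big(1-\frac u2\Big)^{-\eta}\Big(1+\frac{u\rho}{2-u}\Big)\le1+u(2^\eta-1)+2^\eta u\rho\le1+u(0.8\eta+1.3\rho).
\]
By (\ref{AC}) this is at most $1+0.89\bar\eta\lambda$, which completes (\ref{R}).

\medskip\noindent\emph{(iv) Proof of (\ref{W}).}
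Each summand is convex in $R_k$. For $p=5$, (\ref{R}) and $\bar\eta<0.371$ give the following bounds, whence $W\le0.987$.
\[
\begin{array}{|c|c|c|c|c|c|}\hline
k&0&1&2&3&4\\\hline
R_k\in&[1,1.217]&[0.79,1]&[0.757,1]&[0.787,1.166]&[0.94,1.331]\\
2(1-\cos\alpha_k)\le&0.3302&0.1211&0.0136&0.0136&0.1211\\
\text{summand}\le&0.449&0.140&0.070&0.057&0.271\\\hline
\end{array}
\]
For $p\ge6$, put $\bar N=(p/6)^{\bar\eta}\ge\max(1,N_k)$ and $\Lambda^2=\sum_{k\ge1}\log^2(2\sin\frac{k\pi}p)$. Then $\sum_{k\ge1}(N_k-1)^2\le(\bar N\bar\eta\Lambda)^2$. By (\ref{R}) and $\cot y\le1/y$,
\[
\sum_{k\ge1}(R_k-N_k)^2\le\bar N^2\bar\eta^2\,\frac{\pi^2}6\Big(\frac14+0.89^2\Big)\le(1.31\,\bar N\bar\eta)^2.
\]
Using $2(1-\cos\alpha_k)\le\alpha_k^2$, we get
\[
W\le\Big(0.217^2+1.217\frac{\pi^2\bar\eta^2}4\Big)+\bar N(1+0.89\bar\eta)\frac{\pi^2\bar\eta^2(p-1)(p-2)}{12p}+\bar N^2\bar\eta^2(\Lambda+1.31)^2 .
\]
For $p=6$ we have $\bar\eta<0.28$, $\bar N=1$ and $\Lambda<1.042$, so $W\le0.283+0.269+0.434<1$.

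For $p\ge7$ we have $\bar\eta<1.575/p$, $\bar N\le e^{1.575/(6e)}<1.102$, and $\Lambda\le\sqrt{p-1}\,\max(\log2,\log\frac p6)$. Thus $\Lambda/p\le0.2426$ for $7\le p\le12$ and $\Lambda/p\le2/(e\sqrt6)$ for $p\ge13$. In both cases $(\Lambda+1.31)/p\le0.43$. Since $(p-1)(p-2)/p^3\le30/343$, we obtain $W\le0.200+0.237+0.558<1$.
\end{proof}

For $p=3,4$ we show instead that, after a suitable shift of $b$, the imaginary part of $D_b$ is positive on the upper half-circle.

\begin{proposition}\label{P5}
If $p\in\{3,4\}$ and $\osc b<\kappa_p^-$, then $D_b(e^{i\theta})\ne0$ for $0<\theta<\pi$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P5}]
By (\ref{num}) and Proposition \ref{P3}, all $\mu_t(1)>0$. For a bounded smooth $h$ on $[1,\infty)$ and $0<a<2$, define
\[
\mathcal I_a(h)=h(1)+\frac{\sin\pi a}\pi\int_1^\infty\frac{h(\zeta)-h(1)}{\zeta(\zeta-1)^a}\,d\zeta .
\]
For $a<1$ this is the average $\int h(1/x)\,\nu_a(dx)$. We claim that, for $b\in(0,2)^p$ and $z\notin[1,\infty)$,
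\begin{equation}\label{cut}
D_b(z)=\sum_t\mathcal I_{b_t}\Big(\frac{\zeta^p\mu_t(\zeta)}{\zeta^p-z}\Big).
\end{equation}
Suppose first that all $b_t<1$. By (\ref{D}), $D_b$ is $o(|1-z|^{-1})$ at $1$, decays like a negative power at infinity, and satisfies $\operatorname{Im}D_b(\zeta^p+i0)=p^{-1}\sum_t\mu_t(\zeta)(\zeta-1)^{-b_t}\sin\pi b_t$ for $\zeta>1$. So (\ref{cut}) is Cauchy's formula around the cut. Both sides are analytic in $b$ for $0<\operatorname{Re}b_t<2$, which proves the claim.

Taking imaginary parts at $z=e^{i\theta}$ gives
\[
\frac{|1-z|^2}{\sin\theta}\operatorname{Im}D_b(z)=\sum_tJ_t,\qquad J_t=\mathcal I_{b_t}(w\mu_t),\qquad w(\zeta)=\frac{\zeta^p|1-z|^2}{|\zeta^p-z|^2}\le\frac{4\zeta^p}{(1+\zeta^p)^2},
\]
with $w(1)=1$. We show that $\sum_tJ_t>0$. Call the season $t$ \emph{high} if $b_t\ge1$ and \emph{low} otherwise. For a low season, $J_t$ is an average of $w\mu_t$. For a high season $\sin\pi b_t\le0$, so $J_t\ge\mu_t(1)$ whenever $\mu_t\le\mu_t(1)$ on $[1,\infty)$.

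\medskip\noindent\emph{(i) The period $3$.}
Shift $b$ into $(0,\frac53)^3$. Write $1-\zeta\omega=re^{-i\alpha}$. Then $\alpha$ increases from $\pi/6$ to $\pi/3$, and $1/r=\frac2{\sqrt3}\sin(\frac\pi3-\alpha)$. With $\beta=b_1-b_2$,
\[
\mu_0=\tfrac2{\sqrt3}\,r^{-b_1-b_2}\sin(\tfrac\pi3-\beta\alpha).
\]
Where $\mu_0>0$, its logarithmic derivative in $\alpha$ is $-(b_1+b_2)\cot(\frac\pi3-\alpha)-\beta\cot(\frac\pi3-\beta\alpha)$. This is negative: the case $\beta\ge0$ is clear, and for $\beta<0$ the second term is at most $b_2\cot(\frac\pi3-\alpha)$. Hence $J_t\ge\mu_t(1)$ for every high season.

Suppose that $J_t\le0$, say for $t=0$. Then $0$ is low and $\mu_0$ takes a negative value, so $\beta>1$. Thus season $1$ is high and $b_2<1$. Where $\mu_0<0$,
\[
-\mu_0\le\tfrac43(\tfrac\pi3-\alpha)(\tfrac53\alpha-\tfrac\pi3)\le\tfrac{20}9(\tfrac\pi{15})^2<0.1,
\qquad\text{while}\qquad
\mu_1(1)\ge\tfrac2{\sqrt3}\cdot\tfrac13\cdot\tfrac12>0.19 .
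\]
So each nonpositive $J_t$ is outweighed by $J_{t+1}$.

\medskip\noindent\emph{(ii) The period $4$: notation.}
Shift so that $\max b_t=1.99$. Then all $b_t>0.47$. Put $\Sigma_t=\sum_{s\ne t}b_s$ and $U=2^{-(b_0+b_1+b_2+b_3)/2}$. We have $\Sigma_t>1.41$ always, and $\Sigma_t>2.93$ if $b_t\ne1.99$. Write $\zeta=\tan\alpha$, $\alpha=\frac\pi4+\varphi$ with $0\le\varphi<\frac\pi4$, and $c=\sqrt2\cos\varphi=(1+\zeta)\cos\alpha\ge1$. Expanding the minor along the column $k=2$ gives $\mu_0=\frac12(\cos\alpha)^{\Sigma_0}G_0(\alpha)$, where
\[
G_0(\alpha)=c^{-b_1}\cos((b_2-b_3)\alpha)+c^{-b_3}\cos((b_1-b_2)\alpha)+c^{-b_2}\sin((b_3-b_1)\alpha).
\]
The functions $G_t$ are obtained by rotation.

\medskip\noindent\emph{(iii) A high season,} say $t=0$.
If $b_1\le b_3$, none of the three terms of $\mu_0$ exceeds its value at $\alpha=\pi/4$. For the cosine terms this follows from $c=(1+\zeta)\cos\alpha$. The sine term, if nonzero, has logarithmic derivative at most $-\Sigma_0+1/\alpha<0$.

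If $b_1>b_3$, let $m=\max(b_1,b_2)$. The factor $(\cos\alpha)^{\Sigma_0}c^{-m}$ decreases, and the cosine terms of $c^mG_0$ do not exceed their initial values. The sine term of $c^mG_0$ is negative, and its ratio to its initial value is at least
\[
(\cos\varphi)^{1.52}\,\sin(1.52\alpha)/\sin(0.38\pi),
\]
because $\beta\cot\beta\alpha$ decreases in $\beta$. This expression is log-concave, equals $1$ at $\alpha=\pi/4$, and exceeds $1.01$ at $\alpha=\pi/3$. Hence $\mu_0(\zeta)\le\mu_0(1)$ for $\zeta\le\sqrt3$. For $\zeta\ge\sqrt3$ we have $G_0\le2$, so $\mu_0\le2^{-\Sigma_0}$.

Now $\int_{\sqrt3}^\infty w\,d\zeta/\zeta\le\frac1{10}$ and $(\sqrt3-1)^{-2}/(10\pi)<0.06$. In both cases, therefore,
\[
\mu_t(1)-J_t\le0.06\,|\sin\pi b_t|\,2^{-\Sigma_t}\le0.12\,|\sin\pi b_t|\,2^{-\Sigma_t/2}U\le
\begin{cases}0.004\,U&\text{if }b_t=1.99,\\0.044\,U&\text{otherwise.}\end{cases}
\]

\noindent\emph{(iv) A low season.}
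We have $G_t(\pi/4)>0$ and $|G_t'|\le3.04+\Sigma_t\tan\varphi$. Hence
\[
-G_t\le3.04\varphi+0.6\Sigma_t\varphi^2\le3.04\varphi\,e^{0.2\Sigma_t\varphi}.
\]
Also $\cos\alpha\le2^{-1/2}e^{-\varphi}$ and $w\le\cosh^{-2}(2\log\zeta)\le(1+16\varphi^2)^{-1}$. Thus
\[
-J_t\le2^{-\Sigma_t/2}\sup_{\varphi\ge0}\frac{1.52\,\varphi}{1+2.34\varphi+16\varphi^2}\le\sqrt2\,U\,\frac{1.52}{10.34}<0.21\,U.
\]

\noindent\emph{(v) Summation.}
By (iii) and (iv), $\sum_tJ_t\ge\sum_{t\ \rm high}\mu_t(1)-\Delta U$. Here $\Delta=0.634$, $0.468$ or $0.302$, according as there are one, two, or at least three high seasons. Put $g_t=G_t(\pi/4)>0$, so that $\mu_t(1)=2^{b_t/2-1}g_tU$. The factor $2^{b_t/2-1}$ is at least $0.707$ for a high season, and at least $0.996$ if $b_t=1.99$.

Every cosine in $g_t$ is at least $0.368$. It is at least $0.914$ if it involves two low seasons, and at least $0.707$ if it involves two high seasons. A sine involving two low seasons has modulus at most $0.405$. Up to rotation there are four cases.
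\begin{itemize}
\item Only $0$ is high. Then $g_0\ge2(0.707)(0.914)-0.405$, so $\mu_0(1)>0.88\,U$.
\item Exactly $3$ and $0$ are high. Then $g_0\ge(0.707)(0.368)+(0.5)(0.914)$, so $\mu_0(1)>0.50\,U$.
\item Exactly $0$ and $2$ are high. The sine terms of $g_0$ and $g_2$ have opposite signs. Hence $g_0+g_2\ge4(0.707)(0.368)-(0.708)(0.405)$, so $\mu_0(1)+\mu_2(1)>0.53\,U$.
\item At least three seasons are high, and $b_1$ is the smallest order. Then $g_0\ge0.5(0.707+0.368)$, so $\mu_0(1)>0.37\,U$.
\end{itemize}
In each case the bound exceeds $\Delta U$.
\end{proof}

\section{The invertibility threshold for PtvARFIMA}\label{sec3}

As announced, put $\kappa_2=2$, $\kappa_p=\kappa_p^-$ for $p=3,4$, and $\kappa_p=\kappa_p^+$ for $p\ge5$.

\begin{theorem}\label{T1}
Let $p\ge2$ and let $I\subset\mathbb R$ be an interval of length $|I|$. Then $D_b$ has no zero in $|z|<1$ for every $b\in I^p$ if and only if $|I|\le\kappa_p$.
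\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T1}]
For $p=2$, (\ref{D}) reads
\[
D_b(\zeta^2)=(1-\zeta^2)^{-(b_0+b_1)/2}\cosh\big((b_0-b_1)\operatorname{artanh}\zeta\big).
\]
As $\operatorname{artanh}$ maps the disc onto the strip $|\operatorname{Im}|<\pi/4$, there is a zero exactly when $|b_0-b_1|>2$. Now let $p\ge3$, so that $\kappa_p<2$.

\emph{Sufficiency.} Suppose that $\osc b<\kappa_p$, and consider the vectors $vb$, $0\le v\le1$. For $z\neq1$ in the closed disc near $1$, take the root $\zeta=z^{1/p}$ near $1$. Since $|\arg(1-\zeta)|\le\pi/2$, the $p$ numbers $(1-\zeta)^{-vb_t}$ lie in a sector of opening $\kappa_p\pi/2<\pi$. By Proposition \ref{P3} and compactness, the corresponding $\mu_t(\zeta)$ are nonzero and their arguments tend to $0$ as $z\to1$, uniformly in $v$. The terms of the sum in (\ref{D}) then lie in an open half-plane. So there is $\delta>0$ such that no $D_{vb}$ vanishes for $|z|\le1$, $0<|z-1|\le\delta$.

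No $D_{vb}$ vanishes on the rest of the circle either, by Proposition \ref{P4} if $p\ge5$ and by Propositions \ref{P3} and \ref{P5} if $p=3,4$. By the argument principle, the number of zeros in $\{|z|<1,\ |z-1|>\delta\}$ does not depend on $v$. It is $0$ for $v=0$. The case $\osc b=\kappa_p$ follows by Hurwitz's theorem, since $D_b(0)=1$.

\emph{Necessity.} If $|I|>\kappa_p$, choose $\kappa_p<\kappa<\kappa'<\min(2,|I|)$. Each vector below has a shift in $I^p$.

For $p=3,4$, take $b=(\kappa,0,\dots,0)$. Then $D_b(z)=\sum_m\psi_{pm}(\kappa)z^m=p^{-1}\sum_{\zeta^p=z}(1-\zeta)^{-\kappa}$ in the disc. So $D_b(-1)=S_p^-(\kappa)/p<0$, and there is a zero in $(-1,0)$.

For $p\ge5$, take $b=(\kappa',\kappa,0,\dots,0)$. For $s\ge2$, row $s$ of $L$ has the entry $1$ in column $s$, the entry $-1$ in column $s-1$, and zeros elsewhere. Adding all other columns of $L^{[0]}$ to its first column, we get from (\ref{minor})
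\[
\mu_0(1)=-L_{1,0}=S_p^+(\kappa)/p<0.
\]
Since $b_0$ is strictly the largest order, (\ref{D}) gives $D_b(z)\to-\infty$ as $z\uparrow1$. So there is a zero in $(0,1)$.
\end{proof}

\begin{theorem}\label{T2}
Let $p\ge2$ and let $I$ be an interval.
\begin{enumerate}
\item[(a)] There is $d\in I^p$ for which the moving average weights of (\ref{AR}) explode if and only if $|I|>\kappa_p$. The same holds for the autoregressive weights of (\ref{MA}).
\item[(b)] If $I\subset(-\infty,\frac12)$, the model (\ref{MA}) is invertible for all $d\in I^p$ if and only if $|I|\le\kappa_p$.
\item[(c)] The property in (b) holds for every period if and only if $|I|\le1$. For $I=(-1,\frac12)$ it holds if and only if $p\le4$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T2}]
Parts (a) and (b) follow from Proposition \ref{P1} and Theorem \ref{T1}, applied to $I$ and $-I$. By Proposition \ref{P2}, $\kappa_p>1$ and $\kappa_p\to1$. Also $\kappa_p>\frac32$ for $p\le4$ and $\kappa_p<1.371$ for $p\ge5$. This gives (c).
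\end{proof}

\section{Numerical illustration}\label{sec4}

Solving the equations (\ref{kappa}) gives Table \ref{Tab}.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$p$&2&3&4&5&6&7&12\\\hline
$\kappa_p$&2&1.653&1.519&1.370&1.279&1.223&1.110\\\hline
\end{tabular}
\caption{The threshold $\kappa_p$, to three decimals.}\label{Tab}
\end{table}

The proof of Theorem \ref{T1} supplies explicit examples. For $p=5$ and
\[
d=(0.49,\ 0.45,\ -0.95,\ -0.95,\ -0.95),
\]
the model (\ref{MA}) is not invertible, although every order lies in Odaki's interval. The same is true for $p=12$ and $d=(0.455,0.45,-0.665,\dots,-0.665)$. For $p=12$ and $d=(0.05,0.10,1.25,\dots,1.25)$, the moving average weights of (\ref{AR}) explode.

The explosion can be too slow to show in a short simulation. Suppose that $b\in[0,1+\eta]^p$ with $\eta>0$, and that $|\zeta|<1-2^{-1/\eta}$. Then $\sum_{j\ge1}|\psi_j(b_t-1)||\zeta|^j<1$, so (D) applies with $\gamma=1$. Consequently
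\[
\limsup_j\max_t|\Pi_j(t)|^{1/j}\le(1-2^{-1/\eta})^{-1}
\]
for every period. In the non-invertible monthly example $\eta=0.12$, so the asymptotic growth is at most $0.32\%$ per lag.

\section{Conclusion}

Invertibility of a periodic fractional filter depends on the differences between its seasonal orders, and we have found for every period the largest spread that guarantees it. For $p\le4$ the obstruction is a single exceptional season, which brings a zero into the disc through $z=-1$. For $p\ge5$ it is a pair of consecutive seasons with slightly different orders, which brings a zero in through $z=1$. The admissible spread is then $1+(1+o(1))/p$.

\end{document}
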